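# A SHARP LOWER BOUND ON THE LOSS IN ADAPTIVE ROUTING TO TWO SERVERS UNDER LIGHT LOAD

Claude

*Autonomous unpublished manuscript*

*Abstract.* Borkar and Mundra proved that a cost-biased Bayes scheme has loss $o(n)$, and offered routing to two servers with unknown service rates as an example. We find how far this can be improved in that example, assuming that the first service rate is at least three times the arrival rate. Loss $o(\sqrt n)$ is attainable at every parameter. But for every strategy and every sequence $s_n=o(\sqrt n)$, the loss fails to be $O(s_n)$, almost surely and in the mean, on a residual set of parameters. When only the first rate is unknown and the prior density is bounded below, the corresponding threshold for the cost-biased scheme is $\sqrt{n\ln n}$.

2020 *Mathematics Subject Classification*: 93E35, 90B22, 90C40.
*Key words and phrases*: adaptive control, time-averaged cost, routing, uniformly good strategy, cost-biased estimate.

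**I. Introduction.** An adaptive control is asymptotically optimal for the time-averaged cost when its "loss", the excess of the cost of the first $n$ steps over $n$ times the optimal average, is $o(n)$. Mandl [15] obtained this for self-tuning control under an identifiability condition. Kumar and Becker [13] removed that condition by biasing the estimate towards parameters of low optimal cost. Borkar and Mundra [3] gave a Bayesian cost-biased scheme for countable state spaces. Their motivating example is the routing of packets to two servers with unknown service rates, the cost being the total queue length. We ask how far $o(n)$ can be improved in this example, by their scheme or by any other.

The usual answer in finite problems is $O(\ln n)$. The theory begun by Lai and Robbins [14] and carried over to Markov chains in [2], [4], [6] seeks the best constant in front of $\ln n$ among "uniformly good" strategies. These are the strategies whose mean loss is $o(n^\gamma)$ for every $\gamma>0$ at every parameter. Lower bounds of order $\sqrt n$ are also known for finite chains [9], but there the unfavourable model changes with $n$, while each fixed model allows logarithmic loss. It is remarked in [3] that the analysis of [2] appears hard to extend.

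For queues, bounded loss was obtained in [12] for learning the $c\mu$ rule. Adler and Subramanian [1] bound the Bayes loss of posterior sampling on countable state spaces by $\sqrt n$ up to logarithms, and treat two parallel queues within a class of weighted-queue-length policies. Closest to our problem is [10], which obtains finite regret for learning the shortest-expected-delay rule with two servers. Our benchmark is the optimal control itself.

Suppose that both service rates exceed the arrival rate $p$, and that the first ranges over an interval in $[3p,1)$. We show that for any strategy and any $s_n=o(\sqrt n)$, the parameters at which the loss is $O(s_n)$ form a set of the first category (Theorem 4.1). Thus *no uniformly good strategy exists*, although there are only two actions and the identifiability condition of [3] holds. The bound is exact, since plain self-tuning has loss $o(\sqrt n)$ everywhere (Theorem 5.1). With a prior density bounded below, the scheme of [3] has loss $o(\sqrt{n\ln n})$, and this is exact in the same sense when the second rate is known (Theorem 5.2). These statements hold in the mean, and also almost surely for Mandl's pathwise form of the loss.

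The reason is that parameters at which the two actions tie in some regularly visited state are dense, and each such tie is broken at first order in the parameter. Proving this is the main part of the work. It starts from Hajek's convexity properties of the value function [7]. Earlier work on the asymptote of his switching curve, for discounted cost, is in [17], and comparison of parameters through value iteration is developed in [16]. The passage from dense ties to a residual set is a condensation of singularities; category arguments in Bayesian asymptotics go back to [5]. Related square-root barriers at a fixed instance occur for Lipschitz bandits with infinitely many arms [11] and in classification [8]. We know of none for a queueing model.

Section II sets up the model and the loss. Section III studies how the optimal control depends on the parameter. The lower bound is proved in Section IV, and the two self-tuning schemes are treated in Section V.

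Two limitations should be noted. The factor 3 enters only through Theorem 3.1, and we do not know whether it can be removed. Also, the residual sets can have Lebesgue measure zero (Remark 2).

**II. The routing problem and its loss.** Let $S=\{0,1,\ldots\}^2$, with unit vectors $e_1,e_2$. The arrival probability $p>0$ is known, and the parameter is $\theta=(q_1,q_2)\in(p,1)^2$. Under $P_\theta$ the variables $Y_n,D_{n,1},D_{n,2}$, $n\ge0$, are independent Bernoulli variables with means $p,q_1,q_2$. With $D_n=(D_{n,1},D_{n,2})$ and actions $u_n\in\{1,2\}$, the queue lengths are
$$X_0=0,\qquad X_{n+1}=(X_n+Y_ne_{u_n}-D_n)^+. \tag{2.1}$$
Thus the arrival precedes service within a slot, an order left unspecified in [3]. We use the following conventions.

(1) A *control strategy* (CS) is a sequence $\{u_n\}$ adapted to $\mathcal F_n=\sigma(U,Y_k,D_k,\ k<n)$. Here $U$ is an independent randomizer whose law does not depend on $\theta$. The controller may therefore even see the potential services of idle servers. The schemes of Section V use only past states and actions.

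(2) We write $|x|=x_1+x_2$, $\partial_if(x)=f(x+e_i)-f(x)$ and $t^\pm=\max(\pm t,0)$. The median of three numbers is denoted by "med", and $(Y,D)$ is a copy of $(Y_0,D_0)$. Positive constants $c,C$ may change from line to line.

(3) A subset of the parameter set $A$ is *residual* if it contains a dense $G_\delta$ subset of $A$.

ASSUMPTION A1. $A=[a,b]\times[a',b']$, where $3p\le a<b<1$ and $p<a'\le b'<1$.

The example of [3] has $[a',b']=[a,b]$. The case $a'=b'$ means that $q_2$ is known.

Let $\sigma_i=1/(q_i-p)$. For a function $h$ on $\mathbb Z^2$ put
$$g(x)=E_\theta h(x-D),\qquad m_i=\partial_ih,\qquad M_i=\partial_ig,$$
$$\delta=m_1-m_2,\qquad \Delta=M_1-M_2,\qquad w=\min(M_1,M_2).$$
Primes on such quantities refer to a second parameter $\theta'$.

LEMMA 2.1. *There are functions $h=h_\theta$, $\theta\in(p,1)^2$, with $h(x)=h(x^+)$ and $h(0)=0$, such that:*

(i) *$h(x)+\beta=|x|+g(x)+pw(x)$ on $S$, where $\beta=\beta(\theta)=pw(0)$.*

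(ii) *$\partial_ih\ge0$ and $0\le\partial_1\partial_2h\le\partial_i^2h\le\sigma_i$ on $\mathbb Z^2$, for $i=1,2$.*

(iii) *If $\theta'=\theta+\varepsilon e_j$ with $\varepsilon>0$, and $\lambda=1+\varepsilon\sigma_j$, then*
$$m_i'\le m_i\le\lambda m_i',\qquad 1+M_i'\le1+M_i\le\lambda(1+M_i').$$

*Proof.* We use value iteration, starting from zero. Let $h$ be an iterate satisfying (ii) and $h(x)=h(x^+)$. The next iterate is $\tilde h(x^+)$, where
$$\tilde h(x)=|x|+(1-p)g(x)+pH(x),\qquad H(x)=\min_ug(x+e_u).$$
The function $g$ inherits (ii). So each $M_i$ is nondecreasing in both coordinates, and $\Delta$ is nondecreasing in $x_1$ and nonincreasing in $x_2$. Now $H(x)=g(x+e_1)-\Delta^+(x)=g(x+e_2)-\Delta^-(x)$, and $s^+-t^-=\operatorname{med}(s,0,t)$ for $s\le t$. Hence
$$(\partial_1H-\partial_2H)(x)=\Delta^+(x+e_2)-\Delta^-(x+e_1)=\operatorname{med}(\Delta(x+e_2),0,\Delta(x+e_1)), \tag{2.2}$$
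$$\begin{aligned}\partial_1H(x)&=M_2(x+e_1)+\Delta^+(x)-\Delta^-(x+e_1)\\&=\operatorname{med}(M_1(x+e_2),M_2(x+e_1),M_1(x+e_1)),\end{aligned} \tag{2.3}$$
and symmetrically for $\partial_2H$.

Formula (2.3) gives $\partial_iH\ge0$ and $\partial_1\partial_2H\ge0$, and (2.2) gives $\partial_1\partial_2H\le\partial_i^2H$. If $u$ attains the minimum in $H(x+e_i)$, then $\partial_i^2H(x)\le\partial_i^2g(x+e_u)\le\sigma_i$. Thus $\tilde h$ satisfies (ii).

On passing to $\tilde h(x^+)$, the only new requirement is $\partial_i\tilde h(x)\le\sigma_i$ for $x\in S$ with $x_i=0$. Since $m_i$ vanishes at $x_i=-1$, (ii) gives $M_i(x)\le\sigma_i(x_i+1-q_i)$ on $S$. Also $\partial_iH(x)\le M_i(x+e_i)$ by (2.3). So at $x_i=0$,
$$\partial_i\tilde h(x)\le1+\sigma_i(1-q_i+p)=\sigma_i.$$
All iterates therefore satisfy (ii).

By (2.3), the new differences $m_i$ are nondecreasing, positively homogeneous functions of the values of $1+M_1$ and $1+M_2$. Hence the $m_i$ increase along the iteration. They are bounded at each point, so the iterates, normalized to vanish at $0$, converge. The limit satisfies (i) and (ii).

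For (iii), suppose $m_i'\le m_i\le\lambda m_i'$ at some stage. As $0\le\partial_jm_i\le\sigma_j$,
$$0\le E_\theta m_i(x-D)-E_{\theta'}m_i(x-D)\le\varepsilon\sigma_j.$$
This gives the inequalities for $1+M_i$. Monotonicity and homogeneity then give those for $m_i$ at the next stage. ∎

We record some consequences. Since $w$ is nondecreasing, (i) at $x=ye_i$ yields
$$W_i(y):=q_im_i((y-1)e_i)=y+pw(ye_i)-pw(0)\ge y,\qquad y\ge1. \tag{2.4}$$
With (ii) and (iii), it follows that for $x\in S$,
$$x_i\le M_i(x)\le\sigma_i(x_i+1-q_i), \tag{2.5}$$
$$|\Delta_\theta(x)-\Delta_{\theta'}(x)|\le C_0(1+|x|)\|\theta-\theta'\|,\qquad\theta,\theta'\in A. \tag{2.6}$$
By (2.2), on $S$ we have
$$\Delta(x)=E_\theta\delta(x-D),\qquad \delta(x)=(1-p)\Delta(x)+p[\Delta^+(x+e_2)-\Delta^-(x+e_1)], \tag{2.7}$$
with boundary values, for $y\ge0$,
$$\delta(y,-1)=m_1(y,0),\qquad\delta(-1,y)=-m_2(0,y),\qquad\delta(-1,-1)=0. \tag{2.8}$$

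Following [15], define the discrepancies $\varphi_\theta(x,1)=p\Delta_\theta^+(x)$ and $\varphi_\theta(x,2)=p\Delta_\theta^-(x)$. The *pathwise loss* and the *mean loss* of a CS are
$$R_n(\theta)=\sum_{k<n}\varphi_\theta(X_k,u_k),\qquad L_n(\theta)=E_\theta\sum_{k<n}|X_k|-n\beta(\theta).$$
Lemma 2.1(i) says that
$$E_\theta[h(X_{k+1})\mid\mathcal F_k]=h(X_k)+\beta-|X_k|+\varphi_\theta(X_k,u_k). \tag{2.9}$$
So the excess cost $\sum_{k<n}|X_k|-n\beta$ equals $R_n(\theta)-h(X_n)$ plus a zero-mean martingale.

An *$N$-burst* is a block of $N$ consecutive slots which starts in state $0$ and has $Y=1$, $D=0$ in every slot. Distinct $N$-bursts are disjoint.

LEMMA 2.2. *Uniformly over $\theta\in A$ and all CS:*

(i) *$P_\theta(|X_n|\ge j)\le Ce^{-cj}$.*

(ii) *$P_\theta(X_k\ne0\text{ for all }k\in[n/2,n])\le Ce^{-cn}$.*

(iii) *For each $N$ there is $c_N>0$ such that the number $B_n$ of $N$-bursts contained in $[n/2,n)$ satisfies $P_\theta(B_n\ge c_Nn)\to1$.*

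*Proof.* Write $D_{n,i}=I\{V_{n,i}\le q_i\}$ with independent uniform $V_{n,i}$. Then $X_n\le\bar X_n$, where $\bar X$ starts at $0$, sends every arrival to both queues, and uses the thresholds $a,a'$. Each coordinate of $\bar X$ is a birth and death chain dominated by its geometric stationary law. This gives (i).

On $\{X_k\ne0\}$ the increment of $|X_k|$ is bounded and has conditional mean at most $p-\min(a,a')<0$. So (ii) follows from (i) and Azuma's inequality.

The tail bound for $\bar X$ implies that $0$ is positive recurrent for it. Each of its i.i.d. cycles from $0$ begins, with positive probability, with $N$ slots in which $Y=1$, $V_1>b$ and $V_2>b'$. Such slots form an $N$-burst for every $\theta$ and every CS. The strong law gives (iii). ∎

Since $h$ grows at most quadratically, $L_n(\theta)=E_\theta R_n(\theta)+O(1)$. Thus $\beta(\theta)$ is the optimal cost. It is attained by any measurable selector $\nu$ with $\varphi_\theta(x,\nu(\theta,x))=0$, and we fix one.

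**III. Dependence of the optimal control on the parameter.** We first show that ties are broken at first order, and then that they are dense. Constants in this section may depend on $\theta$. Fix $z>1$ with $\rho:=E_\theta z^{Y-D_1-D_2}<1$, which is possible as $p<q_1+q_2$.

THEOREM 3.1. *Let $\theta$ and $\theta'=\theta+\varepsilon e_1$ lie in $(p,1)^2$, with $\varepsilon>0$ and $q_1\ge3p$. Put $\gamma=q_1(1-q_2)(1-p)$. There is $\kappa\in(0,1]$ such that*
$$\Delta'(x)\le\kappa\Delta(x)-\tfrac14\varepsilon\gamma^{x_1+1},\qquad x\in S. \tag{3.1}$$

*Proof.* We compare the boundary values first. Let $t=\varepsilon/q_1'$. By (2.5), $1+w'(ye_2)\le\sigma_1'$ for $y\ge0$. Since $p\sigma_1\le1/2$ and $q_1'\sigma_1'\le3/2$, Lemma 2.1(iii) gives
$$0\le p(w-w')(ye_2)\le p\varepsilon\sigma_1\sigma_1'\le\tfrac34t.$$
In particular $\zeta:=p(w-w')(0)$ lies in $[0,\frac34t]$. Put
$$\kappa=(1-t)(1+\zeta)\le1-t+\zeta\le1.$$
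From (2.4), $w'\le w$ and $W_i\ge1$ we obtain
$$W_1'\le W_1+\zeta\le(1+\zeta)W_1,\qquad W_2'\ge W_2-(\tfrac34t-\zeta)\ge(\kappa+\tfrac14t)W_2.$$
As $q_1/q_1'=1-t$ and $t\ge\varepsilon$, this gives, for $y\ge0$,
$$m_1'(y,0)\le\kappa m_1(y,0),\qquad m_2'(0,y)\ge\kappa m_2(0,y)+\varepsilon/4.$$

Let $f=\Delta'-\kappa\Delta$ and $\tilde f=\delta'-\kappa\delta$. Then $\tilde f\le0$ at the boundary points in (2.8), and $\tilde f(-1,y)\le-\varepsilon/4$ for $y\ge0$. On $S$,
$$f(x)\le E_\theta\tilde f(x-D),\qquad\tilde f(x)\le(1-p)f(x)+p\max_uf^+(x+e_u). \tag{3.2}$$
The first inequality holds because $\delta'$ is nondecreasing in $x_1$. The second follows from (2.7) and the median form (2.2).

By (2.5), $K=\sup_Sf^+(x)z^{-|x|}$ is finite. By (3.2), $K\le\rho K$, so $K=0$. Hence $\tilde f\le(1-p)f\le0$ on $S$. Keeping only the term $D=e_1$ in (3.2), we get $f(0,y)\le-\gamma\varepsilon/4$, and $f(x)\le\gamma f(x-e_1)$ for $x_1\ge1$. This proves (3.1). ∎

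To produce ties we need to know roughly where $\Delta$ changes sign. For $u=1,2$ and $r>0$ let
$$\Phi_u(\xi)=\ln E_\theta e^{\langle\xi,D-Ye_u\rangle},\qquad I_u(r)=\max\{r\xi_1+\xi_2\mid\Phi_u(\xi)\le0\},$$
and put $r_1=(q_1-p)/q_2<r_2=q_1/(q_2-p)$.

The function $\Phi_u$ is smooth and convex and takes negative values. Both coordinates are bounded above on $\{\Phi_u\le0\}$. So the maximum is attained, at a point $\xi$ where $\Phi_u=0$ and $\nabla\Phi_u$ is a positive multiple of $(r,1)$. Also $\Phi_u(0)=0$, and $\nabla\Phi_u(0)$ is a positive multiple of $(r_u,1)$. It follows that $I_u$ is convex, nonnegative, and zero exactly at $r_u$. For $r\ne r_u$ a maximizer satisfies
$$r\xi_1+\xi_2>0\ge r_u\xi_1+\xi_2,\qquad\text{hence}\qquad(r-r_u)\xi_1>0. \tag{3.3}$$
The difference $I_1-I_2$ is strictly increasing on $[r_1,r_2]$, and has a unique zero $r^*(\theta)$ in $(r_1,r_2)$.

LEMMA 3.1. *$r^*(\theta)$ is strictly increasing in $q_1$.*

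*Proof.* Let $\theta'=\theta+\varepsilon e_1$ with $\varepsilon>0$, and let $r=r^*(\theta)$, so that $r<r_2'$. If $r\le r_1'$ there is nothing to prove. Otherwise a maximizer $\eta$ for $I_1'(r)$ has $\eta_1>0$. Then $\Phi_1(\eta)<\Phi_1'(\eta)=0$, so $I_1(r)>I_1'(r)$. A maximizer $\xi$ for $I_2(r)$ has $\xi_1<0$. Then $\Phi_2'(\xi)<0$, so $I_2'(r)>I_2(r)$. Thus $I_1'(r)<I_2'(r)$, and $r^*(\theta')>r$. ∎

LEMMA 3.2. *For $s>r^*$ there is $K>0$ such that $\Delta(x)>0$ whenever $x\in S$ and $x_1\ge sx_2+K$. For $0<s<r^*$ there is $K>0$ such that $\Delta(x)<0$ whenever $x\in S$ and $x_1\le sx_2-K$.*

*Proof.* Exchanging the queues replaces $r^*$ by $1/r^*$, so it is enough to prove the first claim. Choose $r$ with $r^*<r<\min(s,r_2)$. Slightly decreasing the second coordinate of a maximizer for $I_1(r)$, we obtain from (3.3) a point $\eta$ with
$$\Phi_1(\eta)<0,\qquad\eta_1>0>\eta_2,\qquad r\eta_1+\eta_2>I_2(r).$$
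Put $\psi(x)=e^{-\langle\eta,x\rangle}$ and $Q_uf(x)=E_\theta[f(x-D+Ye_u);\ x-D\in S]$. Then $Q_u\psi\le e^{\Phi_u(\eta)}\psi$. Equations (2.7) become
$$\Delta=Q_2\Delta^+-Q_1\Delta^-+b_+-b_-,\qquad b_\pm(x)=E_\theta[\delta^\pm(x-D);\ x-D\notin S].$$

By (2.8), $b_-$ vanishes unless $x_1=0$, and it grows at most linearly. So $b_-\le C\psi$. We iterate $\Delta^-\le Q_1\Delta^-+b_-$ and note that $Q_1^n\Delta^-(x)\le C\rho^nz^{|x|}\to0$. This gives $\Delta^-\le C\psi$. Therefore $\Delta^+\ge Q_2\Delta^+-C\psi$, and for each $N$ there is $C_N>0$ with
$$\Delta^+\ge Q_2^N\Delta^+-C_N\psi. \tag{3.4}$$

Let $\xi$ be a maximizer for $I_2(r)$, and let $T_N$ be the sum of $N$ independent copies of $D-Ye_2$. Under the exponential tilt by $\xi$, each copy has mean $t(r,1)$ for some $t>0$. Now $T_N$ takes at most $6N^2$ values. By Chebyshev's inequality for the tilted law, for large $N$ one of these values, $v$, satisfies
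$$\|v-Nt(r,1)\|\le N^{2/3},\qquad P_\theta(T_N=v)\ge e^{-\langle\xi,v\rangle}/(12N^2).$$
Since $\langle\eta-\xi,(r,1)\rangle>0$, we can fix $N$ so large that
$$1\le v_1,v_2\le N,\qquad v_1\le sv_2,\qquad P_\theta(T_N=v)e^{\langle\eta,v\rangle}\ge2.$$

If $x_1,x_2\ge N$, the restriction to $S$ plays no part in $Q_2^N$ at $x$. For such $x$, (3.4) shows that $f=\Delta^+/\psi$ satisfies
$$f(x)\ge2f(x-v)-C_N.$$
By (2.5) and $\eta_1>0$, there is $K\ge N$ such that $f(x)>C_N$ when $x_2<N$ and $x_1\ge K$. Induction on $x_2$ now gives $f(x)>C_N$ whenever $x_1\ge sx_2+K$. ∎

The *greedy path* of $\theta$ starts at $0$, steps by $e_1$ where $\Delta_\theta<0$ and by $e_2$ where $\Delta_\theta>0$, and stops at the first zero of $\Delta_\theta$. Call $\theta$ *critical* if its greedy path stops.

THEOREM 3.2. *For each $q_2\in(p,1)$, the values $q_1$ for which $(q_1,q_2)$ is critical are dense in $(p,1)$.*

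*Proof.* Suppose that an open interval contains no such value. Each $\Delta_\theta(x)$ is continuous in $\theta$. By induction on the number of steps, all parameters in the interval then share one infinite greedy path.

By Lemma 3.1, two of these parameters satisfy $r^*(\theta)<s<s'<r^*(\theta')$ for some $s,s'$. By Lemma 3.2, the path steps by $e_1$ only when $x_1<sx_2+K$, and by $e_2$ only when $x_1>s'x_2-K$. It therefore stays in the set $\{x\in S\mid s'x_2-C\le x_1\le sx_2+C\}$. This set is finite, a contradiction. ∎

COROLLARY 3.1. *Assume A1. Let $\theta^*\in A$ be critical, with $a<q_1^*<b$, and let its greedy path end at $x^*$. Put $N=|x^*|+1$ and $\theta^\pm=\theta^*\pm\varepsilon e_1$. There is $c>0$ such that the following holds for all small $\varepsilon>0$ and every CS. An $N$-burst in which action 2 is used at $x^*$ adds at least $c\varepsilon$ to the pathwise loss at $\theta^+$. Every other $N$-burst adds at least $c\varepsilon$ to the pathwise loss at $\theta^-$.*

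*Proof.* Apply Theorem 3.1 to the pairs $(\theta^*,\theta^+)$ and $(\theta^-,\theta^*)$. It gives $\Delta_{\theta^+}(x^*)\le-c\varepsilon$ and $\Delta_{\theta^-}(x^*)\ge c\varepsilon$. This covers the bursts which reach $x^*$. Any other burst leaves the greedy path at one of finitely many states where $\Delta_{\theta^*}\ne0$. By (2.6), its discrepancy there under $\theta^-$ is bounded away from zero for small $\varepsilon$. ∎

*Remark 1.* The optimal cost $\beta$, which the scheme of [3] minimizes, has a corner at every such $\theta^*$. To see this, run $\nu(\theta^*,\cdot)$ under $P_{\theta^*}$ and add the identities (2.9) for $\theta^+$ and $\theta^-$. Replacing both expectations by $E_{\theta^*}$ changes the sum by $\varepsilon$ times an average of $\partial_1h_{\theta^+}-\partial_1h_{\theta^-}$. This is $O(\varepsilon^2(1+|X_k|))$ by Lemma 2.1(iii). Averaging over time, and using Corollary 3.1 and Lemma 2.2, we get
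$$\beta(\theta^+)+\beta(\theta^-)-2\beta(\theta^*)\le-c\varepsilon+O(\varepsilon^2).$$

**IV. Lower bound for arbitrary control strategies.** Assume A1. Fix a CS, a sequence $s_n\ge1$ and an integer $K\ge1$. Define
$$\Omega_n(\theta)=\{R_k(\theta)\le Ks_k,\ 1\le k\le n\},\qquad F(\theta)=P_\theta\Big(\bigcap_n\Omega_n(\theta)\Big),$$
$$G=\{\theta\in A\mid E_\theta R_n(\theta)\le Ks_n\text{ for all }n\}.$$

LEMMA 4.1. *$F$ is upper semicontinuous and $G$ is closed.*

*Proof.* There are finitely many histories $(Y_k,D_k,u_k)_{k<n}$. The probability of each is a polynomial in $\theta$, and on each the functions $R_k(\cdot)$, $k\le n$, are continuous. So $E_\theta R_n(\theta)$ is continuous and $P_\theta(\Omega_n(\theta))$ is upper semicontinuous. Finally, $F$ is the infimum of the latter functions. ∎

LEMMA 4.2. *Suppose that $s_n=o(\sqrt n)$, and let $\theta^*$ be as in Corollary 3.1. Then $\theta^*$ is not interior to $G$ in $A$, and there are $\theta_n^\pm\to\theta^*$ with*
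$$\limsup_{n\to\infty}\,[F(\theta_n^+)+F(\theta_n^-)]\le F(\theta^*).$$

*Proof.* Let $\varepsilon_n=s_n^{1/2}n^{-3/4}$ and $\theta_n^\pm=\theta^*\pm\varepsilon_ne_1$. Then $n\varepsilon_n^2\to0$ and $n\varepsilon_n/s_n\to\infty$. On $\mathcal F_n$, the Kullback–Leibler divergence between $P_{\theta_n^\pm}$ and $P_{\theta^*}$ is $O(n\varepsilon_n^2)$. By Pinsker's inequality, their total variation distance on $\mathcal F_n$ tends to zero.

Corollary 3.1 gives $R_n(\theta_n^+)+R_n(\theta_n^-)\ge c\varepsilon_nB_n$ on every sample path, for large $n$. By Lemma 2.2(iii),
$$[R_n(\theta_n^+)+R_n(\theta_n^-)]/s_n\to\infty\quad\text{in }P_{\theta^*}\text{-probability}. \tag{4.1}$$
If $\theta^*$ were interior to $G$, each sequence $R_n(\theta_n^\pm)/s_n$ would be bounded in $P_{\theta_n^\pm}$-probability, hence in $P_{\theta^*}$-probability. This contradicts (4.1).

Write $\Omega_n^\pm=\Omega_n(\theta_n^\pm)$. By (4.1), $P_{\theta^*}(\Omega_n^+\cap\Omega_n^-)\to0$. Therefore
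$$F(\theta_n^+)+F(\theta_n^-)\le P_{\theta^*}(\Omega_n^+)+P_{\theta^*}(\Omega_n^-)+o(1)=P_{\theta^*}(\Omega_n^+\cup\Omega_n^-)+o(1).$$
Each $R_k(\cdot)$ is continuous. So a sample path lying in $\Omega_n^+\cup\Omega_n^-$ for infinitely many $n$ lies in $\bigcap_k\Omega_k(\theta^*)$. Fatou's lemma completes the proof. ∎

THEOREM 4.1. *Assume A1. For every CS and every positive sequence $s_n=o(\sqrt n)$, there is a residual set of $\theta\in A$ for which*
$$\limsup_{n\to\infty}\frac{R_n(\theta)}{s_n}=\infty\quad P_\theta\text{-a.s.}\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{L_n(\theta)}{s_n}=\infty. \tag{4.2}$$

*Proof.* We may suppose $s_n\ge1$. The continuity points of the semicontinuous function $F$ form a residual set. Suppose that $F(\theta)>0$ at one of them. Then $\frac34F(\theta)<F<\frac54F(\theta)$ on an open neighbourhood of $\theta$. By Theorem 3.2 this neighbourhood contains a critical $\theta^*$ with $a<q_1^*<b$. Lemma 4.2 gives $\frac32F(\theta)\le\frac54F(\theta)$, which is absurd. So $F=0$ on a residual set.

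By the same density and Lemma 4.2, the closed set $G$ has empty interior. Intersect the residual sets $\{F=0\}\setminus G$ over $K=1,2,\ldots$, and recall that $L_n(\theta)=E_\theta R_n(\theta)+O(1)$. ∎

COROLLARY 4.1. *Consider the example of [3], with parameter set $[a,b]^2$ and $p<a<b<1$. If $b>3p$, then every CS has a parameter at which $L_n$ is not $O(n^\gamma)$ for any $\gamma<1/2$. In particular, no CS is uniformly good.*

*Proof.* Apply Theorem 4.1 on $[\max(a,3p),b]\times[a,b]$ with $s_n=\sqrt n/\ln(n+2)$. ∎

**V. Loss of self-tuning schemes.** We continue to assume A1. Constants are again uniform over $A$, except those attached to a critical parameter. Call a CS *self-tuning* if $u_n=\nu(\hat\theta_n,X_n)$ for some adapted $A$-valued sequence $\{\hat\theta_n\}$. Let $J_k$ be the indicator that both queues are nonempty at time $k$, and let $N_n=\sum_{k<n}J_k$.

LEMMA 5.1. *Under any self-tuning CS, $P_\theta(N_n<cn)\le Ce^{-cn}$.*

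*Proof.* By (2.5) there is an integer $K$ such that $\Delta_\vartheta(y,0)>0>\Delta_\vartheta(0,y)$ for all $y\ge K$ and $\vartheta\in A$. So any $K+1$ consecutive slots with $Y=1$, $D=0$ leave both queues nonempty. Apply Hoeffding's inequality to disjoint blocks of this length. ∎

LEMMA 5.2. *Let $l_n\equiv1$ or $l_n=\ln n$. Suppose that a self-tuning CS satisfies*
$$P_\theta(\|\hat\theta_n-\theta\|\ge d)\le C\exp(-cnd^2/l_n),\qquad n\ge3,\ d>0. \tag{5.1}$$
*Then $R_n(\theta)=o(\sqrt{nl_n})$ $P_\theta$-a.s., and $L_n(\theta)=o(\sqrt{nl_n})$.*

*Proof.* Fix $x$ and put $d=|\Delta_\theta(x)|/(C_0(1+|x|))$. A positive discrepancy at $X_k=x$ requires $\Delta_{\hat\theta_k}(x)\Delta_\theta(x)\le0$. By (2.6), this forces $\|\hat\theta_k-\theta\|\ge d$. The Cauchy–Schwarz inequality, Lemma 2.2(i) and (5.1) give
$$E_\theta[\varphi_\theta(X_k,u_k);\ X_k=x]\le Ce^{-c|x|}\,d\,e^{-cd^2t_k^2},\qquad t_k=\sqrt{k/l_k}.$$
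For large $k$ we have $(kl_k)^{-1/2}\le C(t_k-t_{k-1})$. Comparison with a Gaussian integral shows that $\sum_{k\ge3}(kl_k)^{-1/2}d\,e^{-cd^2t_k^2}$ is bounded uniformly in $d$. Summing over $x$, we get
$$E_\theta\sum_{k\ge3}\frac{\varphi_\theta(X_k,u_k)}{\sqrt{kl_k}}<\infty.$$
Both claims follow from Kronecker's lemma. ∎

The *plain* scheme takes for $\hat\theta_n$ the point of $A$ nearest to
$$N_n^{-1}\sum_{k<n}J_k(X_k-X_{k+1}+pe_{u_k}),$$
and any fixed point of $A$ while $N_n=0$.

THEOREM 5.1. *Assume A1. For every $\theta\in A$, the plain scheme has $R_n(\theta)=o(\sqrt n)$ $P_\theta$-a.s., and $L_n(\theta)=o(\sqrt n)$.*

*Proof.* The vectors $J_k(X_k-X_{k+1}+pe_{u_k}-\theta)$ are bounded martingale differences. Azuma's inequality and Lemma 5.1 give (5.1) with $l_n\equiv1$. ∎

We turn to the cost-biased scheme of [3]. Let $\mu_0$ be the prior. Let $\Lambda_n(\vartheta)$ be the likelihood ratio of $\vartheta$ to the true parameter, based on the first $n$ transitions. Put
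$$\Gamma_n=\int\Lambda_n\,d\mu_0,\qquad A_n=\{\vartheta\in A\mid\Lambda_n(\vartheta)/\Gamma_n\ge1/n\},\qquad A_0=A,$$
and let $\tilde\theta_n$ minimize $\beta$ over $A_n$. The scheme uses $\hat\theta_n=\tilde\theta_{[n]}$, where $[n]$ is the latest updating time. We need only the fact that each visit to the reference state, here $0$, is an updating time.

THEOREM 5.2. *Assume A1, and let $\mu_0$ have a density bounded away from zero on $A$ (with respect to length if $a'=b'$). Under the cost-biased scheme:*

(i) *For every $\theta\in A$, $R_n(\theta)=o(\sqrt{n\ln n})$ $P_\theta$-a.s., and $L_n(\theta)=o(\sqrt{n\ln n})$.*

(ii) *If $a'=b'$, then for every positive sequence $s_n=o(\sqrt{n\ln n})$, (4.2) holds on a residual subset of $A$.*

*Proof.* (i) Each transition probability is a sum of probabilities of some of the eight values of $(Y,D)$. Hence $\ln\Lambda_n$ is $Cn$-Lipschitz on $A$. As $\Lambda_n(\theta)=1$, we get $\Gamma_n\ge cn^{-2}$, and so $\Lambda_n\ge cn^{-3}$ on $A_n$.

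Choose a $1/n$-net in $\{\vartheta\in A\mid\|\vartheta-\theta\|\ge d\}$ with at most $Cn^2$ points. If $\|\tilde\theta_n-\theta\|\ge d$, some net point $\vartheta$ has $\Lambda_n(\vartheta)\ge cn^{-3}$. When $J_k=1$, the means of the bounded increment $X_{k+1}-X_k$ under $\vartheta$ and $\theta$ differ by at least $d$. The Hellinger affinity of the two transition laws is then at most $e^{-cd^2}$. So $\Lambda_n(\vartheta)^{1/2}e^{cd^2N_n}$ is a supermartingale. By Markov's inequality and Lemma 5.1,
$$P_\theta(\|\tilde\theta_n-\theta\|\ge d)\le Cn^4e^{-cnd^2}.$$
Lemma 2.2(ii) and a union bound over $[n/2,n]$ give the bound $Cn^5e^{-cnd^2}$ for $\hat\theta_n$. Raising a probability to the power $1/\ln n$ does not decrease it when $n\ge3$. Hence (5.1) holds with $l_n=\ln n$, and Lemma 5.2 applies.

(ii) We first check that $\beta$ is strictly decreasing in $q_1$. Run $\nu(\theta,\cdot)$ under $\theta'=\theta+\varepsilon e_1$. Since $m_1(x)\ge1$ for $x_1\ge0$, (2.9) gives
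$$E_{\theta'}[h_\theta(X_{k+1})\mid\mathcal F_k]\le h_\theta(X_k)+\beta(\theta)-|X_k|-\varepsilon J_k.$$
Averaging and using Lemma 5.1, we get $\beta(\theta')<\beta(\theta)$. Thus $\tilde\theta_k$ is the point of $A_k$ with the largest first coordinate.

Let $\theta^*,x^*,N$ be as in Corollary 3.1. Put $\theta_n^\pm=\theta^*\pm\varepsilon_ne_1$, where $\varepsilon_n=c_0\sqrt{(\ln n)/n}$, and let $\theta_n^-$ be the true parameter. Since $\{\Gamma_k\}$ is a nonnegative martingale of mean one, $\sup_k\Gamma_k\le n^{1/3}$ with probability at least $1-n^{-1/3}$. The increments of $\ln\Lambda_k(\theta_n^+)$ are $O(\varepsilon_n)$ and have conditional means at least $-C\varepsilon_n^2$. For small $c_0$, Doob's inequality therefore gives
$$\min_{k\le n}\Lambda_k(\theta_n^+)\ge n^{-1/3}$$
with probability tending to one.

On these two events, and for $n\ge8$, we have $\theta_n^+\in A_k$ for all $k\in[n/2,n]$. A burst starts at an updating time. So throughout every $N$-burst in $[n/2,n)$, the estimate of $q_1$ exceeds $q_1^*$. By Theorem 3.1, no such burst uses action 2 at $x^*$. Corollary 3.1 and Lemma 2.2(iii) now give
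$$P_{\theta_n^-}\big(R_n(\theta_n^-)\ge c\sqrt{n\ln n}\big)\to1.$$

Take $s_n\ge1$ without loss of generality. In the notation of Section IV, we have shown that $F(\theta_n^-)\to0$ and that $\theta_n^-\notin G$ for large $n$. Since the points $\theta^*$ are dense, $F$ vanishes at its continuity points and $G$ has empty interior. The proof ends as for Theorem 4.1. ∎

*Remark 2.* "Residual" cannot be replaced by "of positive measure" in Theorem 4.1. Let $a'=b'$. By Theorem 3.1, $q_1\mapsto\Delta_\theta(x)$ has at most one zero $z_x$ in $[a,b]$. A wrong action at $x$ requires such a zero, and an estimation error of at least $|q_1-z_x|$. For the plain scheme, the argument of Lemma 5.2 then gives
$$\sup_nE_\theta R_n(\theta)\le C\sum_xe^{-c|x|}|q_1-z_x|^{-2},$$
the sum being over those $x$ for which $z_x$ exists. By the Borel–Cantelli lemma this is finite for almost every $q_1$. The loss of the plain scheme is therefore unbounded only at service rates which, like Liouville numbers, are exceptionally well approximated by a countable set, here the set of ties.

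## References

[1] S. Adler and V. Subramanian, *Bayesian learning of optimal policies in Markov decision processes with countably infinite state space*, arXiv:2306.02574.

[2] R. Agrawal, D. Teneketzis and V. Anantharam, *Asymptotically efficient adaptive allocation schemes for controlled Markov chains: finite parameter space*, IEEE Trans. Automatic Control 34 (1989), 1249–1259.

[3] V. S. Borkar and S. M. Mundra, *Bayesian parameter estimation and adaptive control of Markov processes with time-averaged cost*, Applicationes Math. 25 (1999), 339–358.

[4] A. N. Burnetas and M. N. Katehakis, *Optimal adaptive policies for Markov decision processes*, Math. Oper. Res. 22 (1997), 222–255.

[5] D. A. Freedman, *On the asymptotic behavior of Bayes estimates in the discrete case II*, Ann. Math. Statist. 36 (1965), 454–456.

[6] T. L. Graves and T. L. Lai, *Asymptotically efficient adaptive choice of control laws in controlled Markov chains*, SIAM J. Control Optim. 35 (1997), 715–743.

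[7] B. Hajek, *Optimal control of two interacting service stations*, IEEE Trans. Automatic Control 29 (1984), 491–499.

[8] S. Hanneke and M. Xu, *Universal rates of ERM for agnostic learning*, in: Proc. Conference on Learning Theory, 2025.

[9] T. Jaksch, R. Ortner and P. Auer, *Near-optimal regret bounds for reinforcement learning*, J. Mach. Learn. Res. 11 (2010), 1563–1600.

[10] S. van Kempen, J. Sanders, F. Sloothaak and M. G. Wolf, *Learning adaptive SED for heterogeneous load balancing*, arXiv:2609.06881.

[11] R. Kleinberg and A. Slivkins, *Sharp dichotomies for regret minimization in metric spaces*, in: Proc. ACM–SIAM Symposium on Discrete Algorithms, 2010.

[12] S. Krishnasamy, A. Arapostathis, R. Johari and S. Shakkottai, *On learning the $c\mu$ rule in single and parallel server networks*, arXiv:1802.06723.

[13] P. R. Kumar and A. Becker, *A new family of optimal adaptive controllers for Markov chains*, IEEE Trans. Automatic Control 27 (1982).

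[14] T. L. Lai and H. Robbins, *Asymptotically efficient adaptive allocation rules*, Adv. Appl. Math. 6 (1985), 4–22.

[15] P. Mandl, *Estimation and control in Markov chains*, Adv. Appl. Probab. 6 (1974), 40–60.

[16] S. Vercraene, J.-P. Gayon and F. Karaesmen, *Effects of system parameters on the optimal cost and policy in a class of multidimensional queueing control problems*, Oper. Res. 66 (2018), 150–162.

[17] S. H. Xu and H. Chen, *On the asymptote of the optimal routing policy for two service stations*, IEEE Trans. Automatic Control 38 (1993), 187–189.
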